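# On the Provable Effectiveness of a Single Global Merging: Mergeability without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) observed that models trained with sparse gossip, from different initializations and on heterogeneous data, average into a model far better than any of them. Standard theory does not explain this, because it controls the average only when local training between exchanges is short. We prove mergeability without that restriction. Our data assumption concerns one agent at a time: its own data are linearly separable, while the pooled data are arbitrary.

First, take any bounded Lipschitz network and give it a linear skip connection with a trainable gain. With $R$ pairwise exchanges per agent, the merged model equals the ensemble of local models up to $\widetilde O(R^{-1/2})$, on average over rounds. The network may be initialized differently at each agent, and the amount of local training enters only logarithmically. Second, in binary classification with one class per agent, every local model stays exactly at chance while the merged model approaches stationarity for the global risk. Third, for unmodified wide two-layer networks with smooth activations, every second-order stationary point of decentralized training is mergeable once the gossip rate exceeds the weight decay by a sufficient factor. For a fixed margin and graph, this threshold is tight up to logarithms in the class of models we treat.

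## 1 Introduction

In decentralized learning, agents train on their own data and occasionally average parameters with a peer. Zhu et al. (2026) studied a severe version of this setting, with strongly skewed labels, different initializations, and about five hundred local steps between exchanges. Each local model performed poorly on the global distribution. Yet one final average performed nearly as well as federated learning, with no permutation of neurons. They called this *mergeability without consensus*.

> **Question:** *Why can models be averaged when they start apart, train apart for long periods, and are pulled toward different solutions?*

The usual analysis bounds the distance between agents by the distance they can travel between exchanges (Koloskova et al., 2020). This says nothing once an agent has time to fit its own data. The analysis of Zhu et al. (2026) also needs a small consensus distance, together with a shared initialization and a sharpening assumption. Some structure is necessary: Remark 1 gives a smooth problem on which the merged model misclassifies every example forever.

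> **Main Finding:** *If each agent can fit its own data by a trainable linear correction, gossip moves the disagreement between agents into that correction, where averaging is harmless.*

Our contributions are as follows.

- **Mergeability under sparse gossip.** Theorem 1 holds along the whole trajectory of random pairwise gossip. It needs no shared basin, convexity, large width, or bound on heterogeneity.
- **The merged model learns.** Theorem 2 exhibits the phenomenon in its extreme form. Local models have accuracy exactly $1/2$, while the squared gradient of the global risk at the merged model decays as $\widetilde O(T^{-1/2})$ over $T$ rounds.
- **The critical gossip rate.** Theorem 3 and Proposition 5 show that a wide hidden layer lowers the gossip rate required for mergeability from a constant to the order of the weight decay.

## 2 Related Work

**Decentralized Optimization.** Convergence bounds for the averaged model require the local training time between exchanges to be small relative to the inverse smoothness (Lian et al., 2017; Koloskova et al., 2020). Zhu et al. (2026) and Wang and Johansson (2026) study benefits of small disagreement through local expansions of the loss. Crawshaw et al. (2025) analyze many local steps for logistic regression when the *pooled* data are separable. A recent feature-learning study (arXiv:2612.37375) analyzes the errors of local two-layer convolutional networks with fixed output weights. The penalty formulation in Section 4.4 is classical (Yuan et al., 2016), and Daneshmand et al. (2020) use it to obtain second-order guarantees at small step sizes.

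**Model Merging.** Existing explanations of weight averaging typically assume nearby models or a common basin (Wortsman et al., 2022; Choi and Kim, 2026), or permute neurons first (Ferbach et al., 2024). We derive mergeability from the training process.

**Sources of Our Techniques.** The closest idea is due to Saunshi et al. (2020). For Reptile on a two-layer linear network with two opposite regression tasks, they showed that interpolating parameters steadily enlarges one layer. Like them, we start from the balancedness law of gradient flow (Saxe et al., 2014; Du et al., 2018). We turn this effect into an inequality valid for every sequence of exchanges and in the presence of a nonlinear network, then combine it with a perceptron argument (Novikoff, 1962). Testing optimality at an unused neuron follows Haeffele and Vidal (2017). Adding a linear model to a deep one is the design of Cheng et al. (2016).

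## 3 Notations and Preliminaries

### 3.1 Non-IID Decentralized Learning

There are $m\ge2$ agents and $K\ge 2$ classes. Agent $k$ has parameters $\theta_k$ and a distribution $\mathcal D_k$ over pairs $(x,y)$ with $|x|\le1$. This may be an empirical distribution. A model outputs logits $f(\theta;x)\in\mathbb R^K$. Except in Section 4.3, the local risk $\mathcal L_k$ is the expected cross-entropy on $\mathcal D_k$. The global risk is $\mathcal L=\operatorname{avg}_k\mathcal L_k$, where $\operatorname{avg}_k=\frac1m\sum_k$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a tuple $z=(z_k)$, let
$$\bar z=\operatorname{avg}_k z_k,\qquad \|z\|^2=\operatorname{avg}_k|z_k|^2,\qquad \Xi(z)=\|z-\bar z\|.$$
The *merged model* is $\bar\theta$. With $\pi_k(x)=\operatorname{softmax}f(\theta_k;x)$, the *soft error* of agent $k$ on its own data is $\varepsilon_k=\mathbb E_{\mathcal D_k}[1-\pi_{k,y}(x)]$.

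### 3.2 Mergeability

Zhu et al. (2026) call models mergeable when a weighted average of their parameters has global risk no larger than the same average of their risks. We use uniform weights and control a stronger quantity.

**Definition 1 (Merging Gap and Diversity).** Let $f_{\rm ens}=\operatorname{avg}_kf(\theta_k;\cdot)$ and $\pi_{\rm ens}=\operatorname{softmax}f_{\rm ens}$. With $x$ drawn from the pooled distribution in the expectation, define
$$\mathrm{Gap}=\sup_{|x|\le1}|f(\bar\theta;x)-f_{\rm ens}(x)|,\qquad \mathrm{Div}=\mathbb E_x\operatorname{avg}_k\mathrm{KL}(\pi_{\rm ens}(x)\,\|\,\pi_k(x)).$$

The ensemble decomposition of Heskes (1998) gives
$$\mathcal L(\bar\theta)\le\operatorname{avg}_k\mathcal L(\theta_k)-\mathrm{Div}+2\,\mathrm{Gap}.\tag{1}$$
The same inequality holds for any test distribution on the unit ball. If the pooled distribution has Bayes error $b_*$, then
$$\mathrm{Div}\ge\frac1m\Big[\frac{b_*-\sqrt{\bar\varepsilon}}2\log\frac1{\bar\varepsilon}-\log2\Big].\tag{2}$$
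Both are proved in Appendix B.1. Hence, if $b_*>0$ and both $\mathrm{Gap}$ and $\bar\varepsilon$ tend to zero, the local predictions never reach consensus and the benefit of merging grows without bound.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Local separability).** There is $s\in(0,1]$ such that each agent has a matrix $U_k$, with $|U_k|=1$, satisfying $(U_kx)_y-(U_kx)_c\ge s$ for all $c\ne y$, almost surely under $\mathcal D_k$.

The matrices $U_k$ need not be related, and agents may label the same input differently. The assumption holds for some $s>0$, whatever the labels, if each agent's inputs are linearly independent. In the Tiny ImageNet experiments of Zhu et al. (2026), an agent has 4096 images of dimension 12288, before augmentation. It also holds if each agent has a single class and $x$ has a constant coordinate.

Our models have the form $f=g+h$. The *backbone* $g(\varphi;x)$ may have any architecture, and $h$ is specified in each theorem.

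**Assumption 2 (Backbone).** The function $g$ is smooth, satisfies $|g|\le G$, and is $G$-Lipschitz in $\varphi$, where $G\ge1$.

In Sections 4.2 and 4.3, round $t$ has two parts. Each agent first follows the gradient flow $\dot\theta_k=-\nabla\mathcal L_k(\theta_k)-\lambda\theta_k$ for time $H_t$, where $\lambda\ge0$ is the weight decay. Then a partial matching of the agents is drawn, and matched agents average all their parameters. A subscript $t$ refers to the end of the local phase.

**Assumption 3 (Mixing).** The matchings are independent. There is $p\in(0,1]$ such that, for every fixed tuple $z$, each matching reduces $\Xi^2(z)$ in expectation by at least $p\,\Xi^2(z)$.

### 4.2 Mergeability under Sparse Gossip

Consider a linear skip connection with a scalar gain $a$:
$$f(\theta;x)=g(\varphi;x)+aVx,\qquad\theta=(\varphi,a,V).$$
Every agent starts with $a=1$ and $V=0$. The initial backbones are arbitrary, with consensus distance $\Xi_0$.

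> **Theorem 1 (Mergeability under Sparse Gossip).** Suppose Assumptions 1–3 hold, and let $H_1,\dots,H_T\ge0$ be arbitrary. Let $S=\sum_tH_t$, and let $R$ be the expected number of exchanges per agent. Put
> $$\Lambda=1+\log(1+8GKS)+\lambda S,\qquad B=G^2\log m+\log(1+KS).$$
> Then, for an absolute constant $C$,
> $$\mathbb E\int_0^S\bar\varepsilon\le\frac3s\big(\sqrt{R\Lambda}+\Lambda\big),\tag{3}$$
> $$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Gap}_t\le\frac C{pT}\Big[\frac Bs\big(\sqrt{R\Lambda}+\Lambda\big)+G\,\Xi_0\log m\Big].\tag{4}$$

Suppose each agent is matched to a uniformly random peer with probability $q$ per round. Then $R=qT$ and we may take $p=q/2$. For fixed $G,K,s,\Xi_0$ and $R\ge\Lambda$, the bound becomes
$$\frac1T\sum_t\mathbb E\,\mathrm{Gap}_t=\widetilde O\Big(\sqrt{\frac{1+\lambda S}R}\Big).$$
Without weight decay, a number of exchanges polylogarithmic in the training time and the number of agents therefore suffices.

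**Comparison and Technical Novelty.** Standard bounds deteriorate polynomially with $H_t$. To avoid this, we follow the quantity $\mu^2=a^2-|V|^2$. Local gradients conserve it, whatever the backbone does. An exchange increases $\sum_k\log\mu_k$ by an amount determined by the hyperbolic distance between the two skip connections. Since $\mu$ grows at most polynomially, the total increase is logarithmic when $\lambda=0$.

On the other hand, an agent's errors move its skip connection steadily in one direction in the same geometry, and only exchanges can move it back. This yields the mistake bound (3), although the pooled data need not be separable. The backbone moves only in proportion to these errors, so gossip has time to align it.

**Remark 1 (Necessity of Structure).** The theorem fails without the skip connection. Give two agents the inputs $x=1$ and $x=-1$, both labeled $1$, and let $g=(G\sin(x\varphi-\pi/4),0)$. Take $\lambda=0$ and start at $\varphi=0$. By symmetry, every average returns to $0$ and misclassifies both inputs. With long local phases the agents approach $\pm3\pi/4$, and their ensemble classifies both correctly.

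**Remark 2 (Other Backbones).** The proof uses only that $g$ is bounded and Lipschitz on a convex set containing the iterates, and that $|\dot\varphi_k+\lambda\varphi_k|\le2G\varepsilon_k$. It therefore covers ReLU networks of any depth trained by projected flow in a centered ball. It also allows $\mathcal D_k$ to be replaced by changing minibatches.

### 4.3 The Merged Model Learns While Local Models Stay at Chance

A backbone that stopped learning would also be mergeable. The next theorem rules this out under the most severe label skew.

Let $P_+$ and $P_-$ be arbitrary input distributions. Half of the agents hold $P_+$ with label $y=1$, and half hold $P_-$ with label $y=-1$. The model has scalar output $f=g(\varphi;x)+ab$ and is trained on the exponential loss. In terms of the bias $\beta=ab$, the global risk is
$$\mathcal L(\varphi,\beta)=\tfrac12\mathbb E_{P_+}e^{-g-\beta}+\tfrac12\mathbb E_{P_-}e^{g+\beta}.$$
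Agents start from $a=1$, $b=0$ and arbitrary backbones.

> **Theorem 2 (Convergence of the Merged Model).** Suppose Assumptions 2 and 3 hold, $\|\nabla_\varphi^2g\|_{\rm op}\le G$, and each matching pairs every agent with one of the other class. Let $\lambda=0$ and $H_t=H\ge e^{2G+1}$. Then:
>
> 1. After every local phase, every local model has global accuracy exactly $1/2$.
> 2. For a constant $C$ depending only on $G,m,p,\Xi_0$,
> $$\frac1T\sum_{t=1}^T\mathbb E\min\big\{1,\,|\nabla\mathcal L(\bar\varphi_t,\bar a_t\bar b_t)|^2\big\}\le\frac{C\log^4(eHT)}{\sqrt T}.$$

The exponent is that of the usual nonconvex guarantee for SGD. Standard analyses of heterogeneous local training reach stationarity by sending $H$ to zero as $T$ grows, or by correcting the drift. Here $H$ may be any large polynomial in $T$, and no correction is made. The growing gain takes the place of a decaying learning rate.

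### 4.4 The Critical Gossip Rate

A wide hidden layer supplies a gain without being given one. Consider
$$f(\theta;x)=g(\varphi;x)+\sum_{j=1}^Nv_j\,\sigma(w_j^\top x),\qquad v_j\in\mathbb R^K.$$
For $g=0$ this is the ordinary two-layer network, with both layers trained. We assume that $\sigma\in C^2$ has bounded first and second derivatives, $\sigma(0)=0$ and $\sigma'(0)\ne0$. Examples are tanh, GELU and SiLU.

Here we use decentralized gradient descent with a symmetric, doubly stochastic mixing matrix $W$:
$$\theta_k\leftarrow\sum_lW_{kl}\theta_l-\eta\big(\nabla\mathcal L_k(\theta_k)+\lambda\theta_k\big).\tag{5}$$
In the inner product of $\|\cdot\|$, this is gradient descent on
$$F(\Theta)=\operatorname{avg}_k\mathcal L_k(\theta_k)+\tfrac12\langle\Theta,M\Theta\rangle,\qquad M=\lambda I+\frac{I-W}\eta,$$
where $\Theta=(\theta_k)$ and $M$ acts on the agent index. Suppose the eigenvalues of $(I-W)/\eta$ on mean-zero vectors lie in $[\gamma,\kappa\gamma]$. We call $\gamma$ the *gossip rate*. A point is *stable* if $\|\nabla F\|\le\lambda$ and $\nabla^2F\succeq-\lambda I$. All second-order stationary points, and so all local minima, are stable.

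> **Theorem 3 (All Stable Points Are Mergeable).** Suppose Assumptions 1 and 2 hold and $0<\lambda\le\min\{\gamma,1\}$. Let $X=\kappa(G+\log(1/\lambda))/s$. There is a constant $C$, depending only on $K$ and $\sigma$, such that if $N\ge CmX\lambda^{-5}$, every stable point satisfies
> $$\bar\varepsilon\le\frac{C\sqrt{\kappa\lambda\gamma}}s,\qquad \mathrm{Gap}\le CX^{7/2}\Big(\frac\lambda\gamma\Big)^{1/4}.$$

First-order stationarity alone gives a consensus bound proportional to $1/\gamma$. The improvement comes from a second-order test. Changing an unused neuron's output weight by the same vector at all agents incurs no gossip penalty, while its input weights can adapt to each agent. Unless the errors are already small, this is a direction of negative curvature.

**Corollary 4 (Polynomial Time).** In Theorem 3, suppose also that $\sigma$, $g$ and their first three derivatives are bounded. Fix $M$ and any initialization, and add independent Gaussian noise to each gradient in (5). For a suitable step size and noise level, with probability at least $1-\delta$, the iteration visits a stable point within polynomially many steps. The polynomial is in $m$, $N$, $1/\lambda$, $\|M\|_{\rm op}$, the derivative bounds, the initial norm, and the logarithms of $1/\delta$ and the dimension.

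> **Proposition 5 (Sharpness).** Let $0<\lambda\le1$, $0\le\gamma\le1$, $m$ be even and $\sigma=\tanh$. There is an instance with $K=2$, $s=\kappa=1$ and $G=10+4\log(1/\lambda)$ with the following property. If $\gamma\le\lambda$ and $N$ is arbitrary, or if $N=0$, then $F$ has a strict local minimum at which
> $$\max_k\mathcal L(\theta_k)\le(\lambda+\gamma)/5\qquad\text{and}\qquad\mathcal L(\bar\theta)=\log2.$$

For these parameters, Theorem 3 gives mergeability once $\gamma\ge\lambda\operatorname{polylog}(1/\lambda)$. Mergeability can fail at $\gamma=\lambda$ for every width, and at $\gamma=1$ without the wide layer.

## 5 Implications and Discussions

**Model Merging.** Closeness of parameters and agreement of predictions are different properties. In our results, gossip produces the first while heterogeneity can prevent the second. The remaining parameter differences are amplified almost linearly, so a single average computes the ensemble. By (1), the predictive disagreement is then the benefit of merging.

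**Decentralized Learning.** Theorems 1 and 3 concern different protocols but lead to the same comparison, $R\gg\lambda S$ or $\gamma\gg\lambda$: gossip must outpace weight decay. In the ResNet runs with SGD of Zhu et al. (2026), $R\approx60$ and $\lambda S=0.15$. This is consistent with the comparison, although our constants are too large for a numerical prediction.

## Appendix A: Limitations and Potential Questions

**Q: Do the theorems cover an unmodified deep ResNet?**

**A:** No. A deep backbone needs an added skip connection, gained bias or wide layer, and its constant $G$ may be large. The unmodified networks we cover are wide two-layer networks with smooth activations.

**Q: Which training algorithms are covered?**

**A:** Theorems 1 and 2 treat rare exchanges with gradient flow in between, and they bound an average over rounds. They thus apply to a merge at a uniformly random round. Theorem 3 and Corollary 4 treat discrete steps, with weak mixing at every step.

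**Q: Is the merged model optimal?**

**A:** Theorems 1 and 3 compare it with the ensemble and make no claim of optimality. We prove stationarity for the global risk only in the binary setting of Theorem 2. Our bounds also do not distinguish early from late communication.

## Appendix B: Theory

### B.1 Properties of the Cross-Entropy

Let $r=\pi-\mathbf 1_y$ be the gradient of the loss in the logits, and let $Q_k=\mathbb E_{\mathcal D_k}[rx^\top]$.

**Lemma B.1.** For $f=g+h$ and every $\tau\ge0$,
$$\mathbb E_{\mathcal D_k}|r|\le2\varepsilon_k,\qquad-\langle U_k,Q_k\rangle\ge s\varepsilon_k,\qquad-\mathbb E_{\mathcal D_k}[r^\top h]\le(\tau+2G)\varepsilon_k+Ke^{-\tau}.$$

*Proof.* The $\ell_1$ norm of $r$ is $2(1-\pi_y)$. For any vector $z$, we have $-r^\top z=\sum_{c\ne y}\pi_c(z_y-z_c)$. Taking $z=U_kx$ gives the second claim. Taking $z=f$ and using $t\log(1/t)\le\tau t+e^{-\tau}$ gives
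$$-r^\top f=\sum_{c\ne y}\pi_c\log\frac{\pi_y}{\pi_c}\le\tau(1-\pi_y)+Ke^{-\tau}.$$
The third claim follows since $|r^\top g|\le2G(1-\pi_y)$. ∎

*Proof of (1).* Let $\mathrm{lse}$ denote log-sum-exp, and write $f_k=f(\theta_k;x)$. Then
$$\mathrm{KL}(\pi_{\rm ens}\|\pi_k)=\pi_{\rm ens}^\top(f_{\rm ens}-f_k)+\mathrm{lse}(f_k)-\mathrm{lse}(f_{\rm ens}).$$
Averaging over $k$ and $x$ shows that the ensemble has risk $\operatorname{avg}_k\mathcal L(\theta_k)-\mathrm{Div}$. The loss is $2$-Lipschitz in the logits, which gives (1). ∎

*Proof of (2).* In the $k$-th term of $\mathrm{Div}$, keep only the component $\mathcal D_k$ of the pooled distribution, which has weight $1/m$. Grouping the classes other than $y$ gives
$$\mathrm{KL}(\pi_{\rm ens}\|\pi_k)\ge(1-\pi_{{\rm ens},y})\log\frac1{1-\pi_{k,y}}-\log2.$$
For uniform $k$ and $(x,y)\sim\mathcal D_k$, the first factor lies in $[0,1]$ and has mean at least $b_*$. By Markov's inequality, $1-\pi_{k,y}\le\sqrt{\bar\varepsilon}$ except with probability $\sqrt{\bar\varepsilon}$. ∎

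### B.2 Proof of Theorem 1

Write $z=(a,V)$ and $A=\int_0^S\bar\varepsilon$. During local training,
$$\dot a_k=-\langle V_k,Q_k\rangle-\lambda a_k,\qquad\dot V_k=-a_kQ_k-\lambda V_k.$$

**Step (A): Norm Growth.** Let $n=\|z\|^2$, which starts at $1$. Since $a_k\langle V_k,Q_k\rangle=\mathbb E_{\mathcal D_k}[r^\top h]$, Lemma B.1 gives
$$\dot n\le4(\tau+2G)\bar\varepsilon+4Ke^{-\tau}.\tag{6}$$
Exchanges do not increase $n$. Taking $\tau=0$ shows that $n\le1+8GKS$ throughout. In particular,
$$\log2+\tfrac12\log n+\lambda S\le\Lambda.\tag{7}$$

**Step (B): Geometry of an Exchange.** On the convex cone $a>|V|$, define
$$\mu(z)=\sqrt{a^2-|V|^2},\qquad\psi_k(z)=\operatorname{arsinh}\frac{\langle U_k,V\rangle}{\mu(z)}.$$
Local training gives $\frac d{dt}\mu^2=-2\lambda\mu^2$, so all iterates stay in the cone. For two points $z,z'$ of the cone, we claim that
$$\frac{aa'-\langle V,V'\rangle}{\mu\mu'}\ge\cosh\big(\psi_k(z)-\psi_k(z')\big).\tag{8}$$
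To see this, scale so that $\mu=\mu'=1$. Write $V=(\sinh\psi)U_k+V_\perp$, so that $a^2=\cosh^2\psi+|V_\perp|^2$. Cauchy–Schwarz gives $aa'\ge\cosh\psi\cosh\psi'+\langle V_\perp,V'_\perp\rangle$, which is (8).

Define $D=D(z,z')\ge0$ by setting $\cosh D$ equal to the left side of (8). The midpoint $z''$ satisfies
$$4\mu''^2=\mu^2+\mu'^2+2\mu\mu'\cosh D.$$
This has two consequences.

- We have $\mu''^2\ge\mu\mu'\cosh^2(D/2)$. The exchange therefore raises $\sum_k\log\mu_k$ by at least $I(D):=2\log\cosh(D/2)$.
- We have $2\mu''\ge\mu+\mu'$, so $\cosh D(z,z'')=(\mu+\mu'\cosh D)/(2\mu'')\le\cosh D$. By (8), each participant's own $\psi_k$ changes by at most $D$.

**Step (C): Total Length of the Exchanges.** The sum $\sum_k\log\mu_k$ starts at zero, loses $m\lambda S$ during local training, and ends at most $\frac m2\log n$. By (7), the sum over all exchanges satisfies $\sum I(D)\le m\Lambda$.

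The derivative of $\operatorname{arcosh}(e^u)$ is $(1-e^{-2u})^{-1/2}\le1+(2u)^{-1/2}$. Hence $\operatorname{arcosh}(e^u)\le u+\sqrt{2u}$, and so $D\le I(D)+2\sqrt{I(D)}$. The expected number of exchanges is $mR/2$. Cauchy–Schwarz now gives
$$\mathbb E\sum D\le m\Lambda+m\sqrt{2R\Lambda}.\tag{9}$$

**Step (D): The Mistake Bound.** Weight decay does not change $\psi_k$. By Lemma B.1, local training gives
$$\frac d{dt}\psi_k(z_k)=\frac{-a_k\langle U_k,Q_k\rangle}{\sqrt{\mu_k^2+\langle U_k,V_k\rangle^2}}\ge s\varepsilon_k,$$
because the denominator is at most $a_k$. Initially $\psi_k=0$. At the end, $\psi_k\le\log(2a_k/\mu_k)$ and $\operatorname{avg}_k\log\mu_k\ge-\lambda S$, so $\operatorname{avg}_k\psi_k\le\Lambda$ by (7). Accounting for the jumps,
$$sA\le\Lambda+\frac2m\sum D.$$
Together with (9), this proves (3).

**Step (E): Merging the Skip Connections.** Their contribution to the gap is at most
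$$\big|\operatorname{avg}_k(a_k-\bar a)(V_k-\bar V)\big|\le\tfrac12\Xi^2(z).$$
A matching preserves $\bar z$, so it lowers $n$ by exactly as much as it lowers $\Xi^2(z)$. Assumption 3 and (6), with $\tau=\log(1+KS)$, give
$$p\sum_t\mathbb E\,\Xi^2(z_t)\le5+4\big(\log(1+KS)+2G\big)\mathbb EA.\tag{10}$$

**Step (F): Merging the Backbones.** Their contribution is at most $G\operatorname{avg}_k|\varphi_k-\bar\varphi|$. Phase $t$ maps $\varphi_k$ to $e^{-\lambda H_t}\varphi_k+\Delta_{k,t}$. Since $|\dot\varphi_k+\lambda\varphi_k|\le2G\varepsilon_k$, we have $\sum_t\operatorname{avg}_k|\Delta_{k,t}|\le2GA$.

Place a unit mass at one agent and apply $j$ consecutive matchings. By Assumption 3, its expected $\ell_1$ distance from the uniform vector is at most $\min\{2,\sqrt m(1-p)^{j/2}\}$. The sum of these bounds over $j\ge0$ is at most $(2\log m+4)/p$.

Each $\Delta_{k,t}$ is independent of the matchings that follow it. Unrolling the linear recursion therefore gives
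$$\sum_t\mathbb E\operatorname{avg}_k|\varphi_{k,t}-\bar\varphi_t|\le\frac{2\log m+4}p\big(\Xi_0+2G\,\mathbb EA\big).$$
Combining this with (10) and (3) proves (4). ∎

### B.3 Proof of Theorem 2

Constants in this proof depend only on $G,m,p,\Xi_0$. Put $B=\log(eHT)$ and $Z_y(\varphi)=\mathbb E_{P_y}e^{-yg}$. Define $\Psi$ and $\Omega$ by $\log Z_y=\Psi+y\Omega$. These two functions and their first two derivatives are bounded, and
$$\mathcal L(\varphi,\beta)=e^{\Psi(\varphi)}\cosh\big(\Omega(\varphi)-\beta\big).\tag{11}$$
It thus suffices to control $\nabla\Psi$ and $\Omega-\beta$ at the merged model.

**Step (A): Coordinates.** Write $a\pm b=e^{u\pm\psi}$. An agent with label $y$ has loss $\ell=e^{-y\beta}Z_y$ and follows $\dot a=yb\ell$, $\dot b=ya\ell$. Therefore
$$\dot u=0,\qquad\dot\psi=y\ell,\qquad\dot\varphi=-\ell\,\nabla\log Z_y,\qquad\frac d{dt}e^{y\beta}=e^{2u}\cosh(2\psi)Z_y.\tag{12}$$
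For a matched pair $(k,l)$, let $j_\pm=\log\cosh\frac{(u_k-u_l)\pm(\psi_k-\psi_l)}2\ge0$. Averaging produces
$$u=\frac{u_k+u_l+j_++j_-}2,\qquad\psi=\frac{\psi_k+\psi_l+j_+-j_-}2.\tag{13}$$
The new $\psi$ lies between $\psi_k$ and $\psi_l$, because $\tanh\psi=b/a$.

By (13), $u\ge0$ at all times. By (12), every local phase then ends with $e^{y\beta}\ge He^{-G}$, so $y\beta\ge G+1$. The agent predicts its own label on every input, which proves the first claim. Also, $\psi$ has the sign of $y$ at these times.

**Step (B): Size of the Updates.** Let $n=\operatorname{avg}_k(a_k^2+b_k^2)$. We have $\frac d{dt}(a^2+b^2)=4y\beta\ell\le4e^G$, so $n\le CHT$. It follows that $u+|\psi|\le CB$ for every agent. By (13), the sum of $j_++j_-$ over all exchanges is at most $CB$.

Let $\rho_t$ be the maximum of $|u_k-u_l|+|\psi_k-\psi_l|$ over the pairs in matching $t$, with $\rho_0=0$. Since $\rho_t\le CB$ and $x^2\le C(1+|x|)\log\cosh x$, every realization satisfies
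$$\sum_t\rho_t^2\le CB^2.\tag{14}$$
Matched agents have opposite signs of $\psi$, so $|\psi_{k,t}|\le\rho_t$. As $\psi$ is monotone within a phase, $|\psi_k|\le\max\{\rho_{t-1},\rho_t\}$ throughout phase $t$.

Let $A_{k,t}$ be the integral of $\ell_k$ over phase $t$, and let $A_t=\operatorname{avg}_kA_{k,t}$. By (12), $A_{k,t}$ is the change in $y_k\psi_k$, so it is at most $\rho_{t-1}+\rho_t$. Each phase begins with $\sum_ky_k\psi_k=0$. Hence $A_t=\operatorname{avg}_k|\psi_{k,t}|\le\rho_t$, and $\sum_tA_t\le CB\sqrt T$.

Splitting according to whether $y\beta\le B$ gives $y\beta\ell\le B\ell+Be^{G-B}$. The total increase of $n$ during local training is therefore at most $CB^2\sqrt T$. As in (10),
$$n\le CB^2\sqrt T,\qquad\sum_t\mathbb E\,\Xi^2(a_t,b_t)\le CB^2\sqrt T.\tag{15}$$
At the end of a phase, $|\psi|\ge|b|/a=|\beta|/a^2\ge a^{-2}$. Consequently,
$$A_t\ge\frac1{CB^2\sqrt T},\qquad\text{and}\qquad e^{-2u}=\frac{\cosh^2\psi}{a^2}\le3|\psi|\ \text{ if }|\psi|\le1.\tag{16}$$

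Let $\xi_t=\Xi(\varphi_t)$. A local phase increases $\Xi(\varphi)$ by at most $G(\rho_{t-1}+\rho_t)$. For $Y=(\mathbb E\sum_t\xi_t^2)^{1/2}$, Assumption 3, Minkowski's inequality and (14) give $Y\le\Xi_0+\sqrt{1-p}\,Y+CB$. Thus $\delta_t:=\rho_{t-1}+\rho_t+\xi_t$ satisfies
$$\mathbb E\sum_t\delta_t^2\le CB^2.\tag{17}$$
Throughout phase $t$, every backbone is within $C\delta_t$ of $\bar\varphi_t$.

**Step (C): Descent of the Backbone.** Let $\chi_t$ and $\chi_t^+$ be the mean of $\psi$ just before and just after matching $t$, with $\chi_0=\chi_0^+=0$. Then $\operatorname{avg}_ky_kA_{k,t}=\chi_t-\chi_{t-1}^+$, and (12) gives
$$\bar\varphi_t-\bar\varphi_{t-1}=-A_t\nabla\Psi(\bar\varphi_t)-(\chi_t-\chi_{t-1}^+)\nabla\Omega(\bar\varphi_t)+O(\delta_t^2).$$
This displacement has norm at most $C\delta_t$. With $c_t=\nabla\Psi(\bar\varphi_t)^\top\nabla\Omega(\bar\varphi_t)$, Taylor's theorem yields
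$$\Psi(\bar\varphi_{t-1})-\Psi(\bar\varphi_t)=A_t|\nabla\Psi(\bar\varphi_t)|^2+(\chi_t-\chi_{t-1}^+)c_t+O(\delta_t^2).$$
By (13), $\sum_t|\chi_t^+-\chi_t|\le CB$. Moreover $|c_t|\le C$, $|c_{t+1}-c_t|\le C\delta_{t+1}$ and $|\chi_t|\le\rho_t$. Summation by parts bounds the absolute value of $\sum_t(\chi_t-\chi_{t-1}^+)c_t$ by $C(B+\sum_t\delta_t^2)$. Since $\Psi$ is bounded, (16) and (17) give
$$\mathbb E\sum_t|\nabla\Psi(\bar\varphi_t)|^2\le CB^4\sqrt T.\tag{18}$$

**Step (D): Calibration of the Bias.** Put $\nu=T^{-1/4}$. We may assume that $B\nu$ is below a small constant, since otherwise the theorem is trivial. Call round $t$ *calm* if $\delta_t\le\nu$. At the end of phase $t$, define
$$\omega_{k,t}=y_k\beta_k-\log\big(He^{2u_k}Z_{y_k}(\varphi_k)\big),\qquad\omega_t=\max_k|\omega_{k,t}|\le CHT.$$
Let $\beta^0$ be the agent's bias at the start of the phase. In a calm round, integrating the last equation of (12) and using (16) with $HZ_y\ge1$ gives
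$$e^{-C\nu}\le e^{\omega_{k,t}}\le e^{C\nu}+3\nu e^{|\beta^0|}.\tag{19}$$
If $k$ and $l$ are matched in a calm round and $y_k=1$, the definition of $\omega$ gives
$$\frac{\beta_k+\beta_l}2=\frac{\omega_{k,t}-\omega_{l,t}}2+\Omega(\bar\varphi_t)+O(\nu).\tag{20}$$
Their bias after averaging is
$$\tfrac14\beta_k(1+a_l/a_k)+\tfrac14\beta_l(1+a_k/a_l).$$
Here $a_k/a_l=1+O(\nu)$ and $|\beta_k|,|\beta_l|\le\omega_t+CB$. The lower bound in (19) gives $|\omega_{k,t}-\omega_{l,t}|\le\omega_t+C\nu$. The new bias therefore has absolute value at most
$$\tfrac12\omega_t+C+C\nu(\omega_t+B)\le\tfrac23\omega_t+C.$$
If round $t+1$ is also calm, (19) implies $\omega_{t+1}\le\frac23\omega_t+C\nu$.

Choose $J=O(B)$ so that $(2/3)^JCHT\le\nu$. Whenever rounds $t-J,\dots,t$ are all calm, we get $\omega_t\le C\nu$. Averaging (20) over the matching then gives $\operatorname{avg}_k\beta_k=\Omega(\bar\varphi_t)+O(\nu)$. By (17), the expected number of other rounds is at most $J+(J+1)CB^2/\nu^2\le CB^3\sqrt T$.

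Finally, $|\bar a\bar b-\operatorname{avg}_k\beta_k|\le\frac12\Xi^2(a,b)$. Using (15) and $\min\{1,(x+x')^2\}\le2x^2+2|x'|$, we obtain
$$\mathbb E\sum_t\min\big\{1,(\bar a_t\bar b_t-\Omega(\bar\varphi_t))^2\big\}\le CB^3\sqrt T.\tag{21}$$
By (11), $|\nabla\mathcal L|\le C(|\nabla\Psi|+|\beta-\Omega|)$ whenever $|\beta-\Omega|\le1$. Inequalities (18) and (21) prove the second claim. ∎

### B.4 Proof of Theorem 3

Let $B=G+\log(1/\lambda)$. Write $v_k$ and $w_k$ for all the output and input weights of agent $k$.

**Step (A): An Almost Unused Neuron.** Pair the gradient of $F$ with $v$, and apply Lemma B.1 with $\tau=\log(1/\lambda)$:
$$\langle v,Mv\rangle\le\lambda\|v\|-\operatorname{avg}_k\mathbb E_{\mathcal D_k}[r^\top h]\le\lambda\|v\|+2B\bar\varepsilon+K\lambda.$$
Since $2\lambda\|v\|\le\langle v,Mv\rangle+\lambda$,
$$\langle v,Mv\rangle\le C(B\bar\varepsilon+\lambda).\tag{22}$$
The other two blocks of the gradient give
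$$\|Mw\|\le\lambda+C\big(\operatorname{avg}_k|v_k|^2\varepsilon_k^2\big)^{1/2},\qquad\|M\varphi\|\le\lambda+2G\|\varepsilon\|.\tag{23}$$
Using only $\varepsilon_k\le1$ and $M\succeq\lambda I$, we find $\|v\|^2+\|w\|^2\le CB\lambda^{-3}$. By the assumption on $N$, some neuron $j$ has $|v_{k,j}|,|w_{k,j}|\le c\lambda$ at every agent $k$. The constant $c$ can be made as small as we wish.

**Step (B): The Second-Order Test.** Perturb $(v_{k,j},w_{k,j})$ in the direction $(\alpha_k,\zeta_k)$. The first derivative of the logits has norm at most $Cc\lambda(|\alpha_k|+|\zeta_k|)$. Their second derivative is
$$2\alpha_k\sigma'(w_{k,j}^\top x)\,\zeta_k^\top x+v_{k,j}\sigma''(w_{k,j}^\top x)(\zeta_k^\top x)^2.$$
The cross-entropy has bounded gradient and Hessian in the logits. For small $c$, the second derivative of $\mathcal L_k$ is therefore at most
$$2\sigma'(0)\alpha_k^\top Q_k\zeta_k+\lambda(|\alpha_k|^2+|\zeta_k|^2).$$
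Put $M'=M+2\lambda I\preceq4\kappa\gamma I$. Applying stability to every real multiple of $\alpha$ and taking the discriminant gives
$$\sigma'(0)^2\big(\operatorname{avg}_k\alpha_k^\top Q_k\zeta_k\big)^2\le\langle\alpha,M'\alpha\rangle\langle\zeta,M'\zeta\rangle.$$
We use two kinds of directions.

- Directions supported on one agent give $|Q_k|\le C\kappa\gamma$.
- Let all $\alpha_k$ equal the same coordinate vector, and let $\zeta_k=Q_k^\top\alpha_k$. Then $\langle\alpha,M'\alpha\rangle=3\lambda$, so $\|\zeta\|^2\le C\kappa\lambda\gamma$. Summing over the $K$ coordinates gives $\|Q\|^2\le C\kappa\lambda\gamma$.

Lemma B.1 gives $|Q_k|\ge s\varepsilon_k$, and hence
$$\max_k\varepsilon_k\le C\kappa\gamma/s,\qquad\bar\varepsilon\le\|\varepsilon\|\le C\sqrt{\kappa\lambda\gamma}/s.\tag{24}$$

**Step (C): The Merging Gap.** Put $\nu=\sqrt{\lambda/\gamma}\le1$. By (22) and (24), $\lambda|\bar v|^2+\gamma\,\Xi^2(v)\le CX\nu\gamma$. Thus
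$$|\bar v|^2\le CX/\nu,\qquad\Xi^2(v)\le CX\nu.$$
Every tuple satisfies $\gamma\,\Xi(z)\le\|Mz\|$. Also,
$$\big(\operatorname{avg}_k|v_k|^2\varepsilon_k^2\big)^{1/2}\le|\bar v|\,\|\varepsilon\|+\Xi(v)\max_k\varepsilon_k.$$
Inserting these bounds into (23) gives $\Xi(w)\le CX^{3/2}\nu^{1/2}$ and $\Xi(\varphi)\le CX\nu$.

For each neuron, dropping its index, the ensemble output minus the merged output equals
$$\operatorname{avg}_k(v_k-\bar v)\big[\sigma(w_k^\top x)-\sigma(\bar w^\top x)\big]+\bar v\operatorname{avg}_k\big[\sigma(w_k^\top x)-\sigma(\bar w^\top x)\big].$$
The linear Taylor term in the second average vanishes. Summing over neurons,
$$\mathrm{Gap}\le G\,\Xi(\varphi)+C\,\Xi(v)\Xi(w)+C|\bar v|\,\Xi^2(w)\le CX^{7/2}\nu^{1/2}.\qquad∎$$

### B.5 Proof of Corollary 4

We use the following result of Jin et al. (2021). Suppose $F\ge0$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Run gradient descent with step size $\widetilde\Theta(1/L)$, adding isotropic Gaussian noise of root-mean-square norm $\widetilde\Theta(\epsilon)$ to each gradient. With probability $1-\delta$, it visits a point with $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{\rho\epsilon}\,I$ within $\widetilde O(LF(\Theta^0)/\epsilon^2)$ steps.

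It remains to confine the iterates to a ball. If $\eta\|M\|_{\rm op}\le1$ and the noise has norm at most one, a step of (5) satisfies
$$\|v^+\|\le(1-\eta\lambda)\|v\|+\eta(C\sqrt N+1),$$
$$\|w^+\|\le(1-\eta\lambda)\|w\|+\eta(C\|v\|+1),$$
$$\|\varphi^+\|\le(1-\eta\lambda)\|\varphi\|+\eta(2G+1).$$
The iterates then stay in a ball of polynomial radius. Multiply the loss term of $F$ by a smooth nonnegative cutoff that equals one near this ball. The modified objective has polynomially bounded $L$ and $\rho$.

Apply the cited result with an inverse-polynomial $\epsilon\le\min\{\lambda,\lambda^2/\rho\}$ and failure probability $\delta/2$. For small enough $\epsilon$, all noise vectors have norm at most one with probability $1-\delta/2$. On that event the cutoff has no effect, and the point found is stable. ∎

### B.6 Proof of Proposition 5

Every agent holds one unit vector $x$ with label $1$. Let $g=(G\sin^2\varphi,0)$ and $(I-W)/\eta=\gamma(I-\mathbf 1\mathbf 1^\top/m)$. Set all weights of the wide layer to zero. With $z=G\sin^2\varphi$, the loss is $\ell(\varphi)=\log(1+e^{-z})$ and the soft error is $\varepsilon=1/(1+e^z)$.

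Place half of the agents at $\varphi$ and half at $-\varphi$. This is a critical point of $F$ if
$$\varepsilon G\sin2\varphi=(\lambda+\gamma)\varphi.$$
On $[0,\pi/4]$ we have $\sin2\varphi\ge\varphi$. At $z=1$ the left side is larger, since $\varepsilon>1/4$ and $G\ge10$. At $\varphi=\pi/4$ it is smaller, since $Ge^{-G/2}\le10e^{-5}\lambda$. Hence there is a solution with $z>1$, and it satisfies $\varepsilon\le(\lambda+\gamma)/G$. At this solution,
$$\ell''=4\varepsilon(1-\varepsilon)Gz\cos^2\varphi-2\varepsilon G\cos2\varphi\ge2\varepsilon G\sin^2\varphi>0.$$
The point is therefore a strict local minimum when $N=0$.

For $N>0$, the Hessian has no cross terms between the backbone and the zero neurons, or between distinct neurons. A neuron's contribution to the Hessian of the loss is $2\alpha^\top Q\zeta\ge-2\varepsilon(|\alpha|^2+|\zeta|^2)$. If $\gamma\le\lambda$, then $2\varepsilon<\lambda$, so $\nabla^2F$ remains positive definite.

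Each local model has global loss $-\log(1-\varepsilon)\le2\varepsilon\le(\lambda+\gamma)/5$. The merged model has all parameters zero, so its loss is $\log2$. ∎
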